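# Sensor-Independent Signal Representations of Bounded Range Need Exactly 2N Weights to Be Generically Free of Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a system with $N\ge2$ degrees of freedom is observed through unknown, invertible, nonlinear sensors. Levin showed how to describe its velocity by $N$ sensor-independent weights, except at states where a local matrix is degenerate. This paper determines how far such defects can be removed. It considers representations that depend continuously on a smooth position-velocity density, use that density only within a bounded intrinsic distance of the current state, and are unique up to finitely many choices. With $m$ weights, $N\le m<2N$, every such representation has defects of codimension at most $\max(2,m-N+1)$ for an open set of systems on $\mathbb R^N$. This is sharp for every $m$, and $2N$ weights built from velocity correlations of order at most four generically have no defects in a given bounded region. In two cases, no number of weights removes defects of codimension two: when $N$ is even and only even-order correlations at the current state are used, and when each weight follows a single source in generic mixtures of $N$ independent scalar sources.

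## I. Introduction

Two observers who watch one process with different sensors record different signals. Can they convert their recordings into the same time series without calibrating the sensors? If the conversion must work at every state of a typical system, how many components must that time series have?

Let $x(t)\in\mathbb R^N$ be the measurements and let $v=\dot x$. A change of sensors is a change of coordinates on state space. Levin [1], [2] starts from the covariance $C(x)$ of the velocities observed at $x$ and chooses a matrix $M(x)$ such that

$$MCM^T=I,\qquad D=\langle |u|^2uu^T\rangle_x\ \text{ is diagonal},\qquad u=M(v-\langle v\rangle_x). \tag{1}$$

This is a local version of Cardoso's fourth-order method [3]. The weights $w=Mv$ are independent of the sensors, up to permutations and signs. If the system consists of independent subsystems, each weight follows just one of them. This property is the basis of the blind source separation (BSS) procedure in [1].

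The construction requires $D$ to have distinct eigenvalues. A state where a construction fails will be called a *defect*. One might hope to remove the defects by using higher correlations, their spatial derivatives, or the statistics of surrounding states. This paper shows that none of these can succeed with fewer than $2N$ weights, provided that the construction is continuous and has bounded range. It also finds the unavoidable size of the defect set for each smaller number of weights. In this respect Levin's construction is optimal for $N$ weights, and one additional weight gains nothing.

These results should be compared with two lines of earlier work. Dym, Lawrence, and Siegel [4] proved that point clouds cannot be continuously normalized with respect to rotations, and they restored continuity by averaging over several normalizations. That obstruction concerns a rule defined on all inputs. Here, a rule may fail on exceptional inputs, and the question is whether a generic system encounters them.

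Ballas, Needham, and Shonkwiler [5] showed that an orientable rank-$N$ bundle over an $N$-manifold is spanned by $2N$ sections. Dual Stiefel-Whitney classes can obstruct smaller spanning sets [6], [7]. Those results concern a given bundle, whereas the tangent bundle of the present state space is trivial. Even a topologically complicated state space could not explain the number $2N$, because every $N$-manifold with $N\ge2$ immerses in $\mathbb R^{2N-1}$. The obstruction below comes from the agreement required between different systems that look alike locally. It is exposed by gluing germs of manifolds, an idea borrowed from Haefliger's work on foliations [8].

Section II states and proves the results. Section III gives analytic examples, and Section IV discusses their scope.

## II. Method

The lower bound is obtained by gluing finitely many systems along regions where their statistics agree. The gluing is twisted so that the resulting velocity spaces cannot be continuously embedded in a low-dimensional space of weights. The upper bound is obtained by counting the correlation tensors that have a symmetry. The remaining results follow by carrying the weights around a closed loop.

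### A. Definitions and results

Throughout, $N\ge2$. A *system* is a positive density function (PDF) $\rho(x,v)$ on $\mathbb R^N\times\mathbb R^N$ with three properties:

- The map $x\mapsto\rho(x,\cdot)$ is smooth, with values in Schwartz space.
- The flux $J(x)=\int v\rho\,dv$ has zero divergence.
- The Riemannian metric $C^{-1}(x)$, used in [9], is complete.

The second property is the stationarity condition: it allows one to solve $v\cdot\nabla_x\rho+\operatorname{div}_v(a\rho)=0$ for an acceleration $a$. The PDF is left unnormalized, because only bounded regions matter. Systems converge if all their $x$-derivatives converge in Schwartz space, uniformly on compact sets of $x$. The *$\tau$-ball* about $x$ is the closed ball of radius $\tau$ in the metric $C^{-1}$.

A *representation* with $m$ weights and range $\tau\in(0,\infty)$ consists of the following.

**R1.** An open set of pairs $(\rho,x)$, called *regular*. If $(\rho,x)$ is not regular, $x$ is a *defect* of $\rho$.

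**R2.** A covering space of the regular set, with finite nonempty fibers, whose points are called *choices*. Each choice $c$ supplies a one-to-one map $w_c:\mathbb R^N\to\mathbb R^m$ from velocities to weights, jointly continuous in $(c,v)$.

**R3.** Suppose a diffeomorphism $\varphi$, defined near the $\tau$-ball about $x$, carries $\rho$ to $\rho'$ there. Then $(\rho,x)$ is regular if and only if $(\rho',\varphi(x))$ is. In that case there is a bijection $c\mapsto\varphi c$ between their choices, with $w_{\varphi c}(d\varphi\,v)=w_c(v)$. These bijections are continuous in $x$ and compatible with restriction and composition of diffeomorphisms.

Construction (1) satisfies R1-R3 for every $\tau$. Its choices are the $2^NN!$ solutions $M$. In general, the weights may be nonlinear in $v$ and may depend on the entire PDF throughout the $\tau$-ball.

Let $Z(\rho)$ be the set of defects in the closed Euclidean unit ball $B$. By R3 and a dilation, any other ball could be used. Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure, so that $\mathcal H^0$ counts points. Put

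$$k=\max(2,\;m-N+1). \tag{2}$$

**Theorem 1.** *Let $N\le m<2N$. For every representation with $m$ weights, there is a nonempty open set of systems with $\mathcal H^{N-k}(Z(\rho))>0$.*

**Theorem 2.** *Let $N\le m\le2N$. There is a representation with $m$ weights, linear in $v$, such that for a dense set of systems $Z(\rho)$ lies in finitely many submanifolds of codimension at least $k$. If $m=2N$, then $Z(\rho)$ is empty for an open dense set of systems. The representation uses only the central velocity correlations of orders $2,3,4$ at the current state. If $N$ is odd, orders $2$ and $4$ suffice.*

A *product system* has the form $\prod_{a=1}^N\rho_a(x_a,v_a)$, where each factor has zero flux. It is *separated on a cube* if it is regular there and, for some continuous choice on the cube, each weight is a function of a single pair $(x_a,v_a)$. A representation is *separating* if, for every cube, the systems separated on it are dense among product systems. By R3, the same property then holds for their invertible smooth mixtures.

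**Theorem 3.** *Suppose a representation, with any number of weights, satisfies either of the following conditions.*

*(a) $N$ is even, and both the regularity of $x$ and the set of maps $w_c$ at $x$ are determined by the even-order central velocity correlations at $x$.*

*(b) It is separating.*

*Then there is a nonempty open set of systems with $\mathcal H^{N-2}(Z(\rho))>0$.*

### B. Twisted families of state spaces

Cohomology is taken mod 2. Write $\sigma=1+\sigma_1+\sigma_2+\cdots$ for the total Stiefel-Whitney class of a vector bundle, and $\bar\sigma=\sigma^{-1}$ for its dual class [7]. The first lemma is a standard parametrized Borsuk-Ulam argument (see [10]).

**Lemma 1.** *Let $E$ be a rank-$N$ bundle over a finite complex $X$, with $\bar\sigma_k(E)\ne0$. If a continuous map $w:E\to\mathbb R^m$ is one-to-one on each fiber, then $m\ge N+k$.*

*Proof.* The map $w(v)-w(-v)$ is odd and nowhere zero on the unit sphere bundle. It gives a nowhere-zero section of the sum of $m$ copies of the tautological line bundle on the projective bundle $P(E)$. If $t$ is the first class of that line bundle, then $t^m=0$.

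The cohomology of $P(E)$ is free over that of $X$ on $1,t,\dots,t^{N-1}$, and $t^N=\sum_{i\ge1}\sigma_it^{N-i}$. By induction, the coefficient of $t^{N-1}$ in $t^{N-1+j}$ is $\bar\sigma_j$. Hence $t^{N-1+k}\neq0$. ∎

A *$k$-dimensional family* over $X$ is a continuous map $\gamma:X\to\mathbb R^K$, together with a germ of a $k$-dimensional submanifold at $\gamma(\xi)$ for each $\xi\in X$. Near each point of $X$, all these germs must be represented by a single submanifold. Their tangent planes form a bundle $E$ over $X$. An immersion defines such a family over its domain. Families over two closed sets can be pasted if they agree on the intersection.

**Lemma 2.** *For every $k\ge2$, there is a $k$-dimensional family over a simply connected finite complex with $\bar\sigma_k(E)\ne0$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1/2,\infty)$.

For $k=2$, immerse the unit disk in $\mathbb C\times\mathbb C$ by

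$$F(z)=\big(z^2,\ \chi(|z|)z\big). \tag{3}$$

On the boundary circle, the germs are those of the plane $\mathbb C\times0$. Attach a cone over this circle, map it into the plane by contracting linearly to the origin, and give it the germs of the plane. The result is a family over a 2-sphere $X_2$. The derivative of $F$ trivializes $E$ on the disk, and the constant basis trivializes it on the cone. The transition is multiplication by $2z$, which has winding number one. Therefore $\bar\sigma_2=\sigma_2\neq0$.

For $k=3$, choose a regular plane curve $c(t)$ equal to $(0,t)$ near $t=1$ and to $(0,-t)$ near $t=-1$. Let it make a loop so wide that its curvature has absolute value below $1/2$. Let $n(t)$ be its continuous unit normal with $n(1)=(1,0)$, so that $n(-1)=(-1,0)$. Choose a smooth $\vartheta(t)$ equal to $0$ near $t=1$ and to $\pi$ near $t=-1$. Define

$$\psi(a+ib,t)=\big(a,\ c(t)+b\,n(t)\big),\qquad L_t(a+ib)=\big(a,\ b\cos\vartheta(t),\ b\sin\vartheta(t)\big),$$

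$$F(z,t)=\big(\psi(z^2,t),\ \chi(|z|)L_tz\big)\in\mathbb R^3\times\mathbb R^3 . \tag{4}$$

The map $\psi$ is a local diffeomorphism for $|b|<2$, and $L_t$ is injective. Hence $F$ is an immersion near the cylinder $|z|\le1$, $|t|\le1$. Near the ends, $F(z,t)=F(\bar z,-t)$. The family therefore descends to the solid Klein bottle obtained by identifying $(z,1)$ with $(\bar z,-1)$. On its boundary, the germs are those of $\mathbb R^3\times0$. Cone off that boundary inside $\mathbb R^3\times0$, and call the resulting complex $X_3$.

Collapsing the cone leaves a point, one 2-cell, and one 3-cell. The 3-cell is attached with degree $\pm2$, because the rotation $(z,t)\mapsto(\bar z,-t)$ preserves the orientation of the cylinder's boundary. Thus $X_3$ is simply connected, and $Sq^1:H^2\to H^3$ is an isomorphism. On the 2-sphere formed by the end disk and the cone over its edge, $E$ is the bundle of (3) plus a trivial line. So $\sigma_1=0$ and $\sigma_2\ne0$. Wu's formula $Sq^1\sigma_2=\sigma_1\sigma_2+\sigma_3$ gives $\bar\sigma_3=\sigma_3\neq0$.

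For general $k$, take a product of copies of these two families with total dimension $k$. By the Whitney and Künneth formulas, $\bar\sigma_k$ is the nonzero product of their top classes. ∎

### C. Proof of Theorem 1

Suppose that the conclusion fails. Then, for every Euclidean ball, the systems whose defects in that ball are $\mathcal H^{N-k}$-null are dense. The projection of such a defect set onto the last $N-k$ coordinates has measure zero. An arbitrarily small translation therefore moves the set off $\mathbb R^k\times0$. When $k=N$, the set is already empty. This gives the following property.

**(P)** *For every compact subset of $\mathbb R^k\times0$, the systems regular on it are dense.*

The first step is to choose the state spaces. Take the family in Lemma 2 and multiply each germ by the germ of $\mathbb R^{N-k}$ at the origin. This gives an $N$-dimensional family $\gamma:X\to\mathbb R^K$ with $\bar\sigma_k(E)\neq0$. Cover $X$ by the interiors of finitely many small compact sets $X_\alpha$. The germs over $X_\alpha$ can be represented by a submanifold $S_\alpha$ that is the product of $\mathbb R^{N-k}$ with the graph of a compactly supported map over an affine $k$-plane.

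Graph coordinates identify $S_\alpha$ with $\mathbb R^N$ and place $\gamma(X_\alpha)$ in $\mathbb R^k\times0$. Each $S_\alpha$ is complete in the induced metric and admits a smooth retraction $\pi_\alpha:\mathbb R^K\to S_\alpha$. By compactness, there is $\delta>0$ such that $S_\alpha$ and $S_\beta$ coincide within distance $\delta$ of $\gamma(\xi)$ whenever $\xi\in X_\alpha\cap X_\beta$.

The second step is to put compatible systems on the $S_\alpha$. Fix $0<\epsilon<\delta/(2\tau)$ and let $\Phi(v)=\exp(-|v|^2/2\epsilon^2)$. Consider pairs $(f,A)$, where $A$ is a compactly supported 2-form on $\mathbb R^K$ and

$$f(y,v)=\Phi(v)h(y,v),\qquad y,v\in\mathbb R^K .$$

Here $h$ is smooth, lies between two positive constants, and equals $1$ for $y$ outside a compact set. Each derivative of $h$ must be bounded by a polynomial in $|v|$.

Let $f_\alpha$ be the restriction of $f$ to the tangent bundle of $S_\alpha$, regarded as a density relative to the induced metric. At each point, translate its velocity distribution by the unique vector that makes the flux equal to $\operatorname{div}(A|_{S_\alpha})$. This flux has zero divergence, so the result is a system $\rho_\alpha$. It depends continuously on $(f,A)$, and $\rho_\alpha=\rho_\beta$ on every open set shared by $S_\alpha$ and $S_\beta$.

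Start with $h=1$ and $A=0$, so that $C=\epsilon^2I$ in the induced metrics. All perturbations below are taken small enough that $C<4\epsilon^2I$ within distance $\delta$ of $\gamma(X)$. The $\tau$-ball about each $\gamma(\xi)$ then stays within distance $2\epsilon\tau<\delta$ of that point.

The third step is to make $\rho_\alpha$ regular on $\gamma(X_\alpha)$, for one index after another. By (P), there are systems $\rho'\to\rho_\alpha$ that are regular on $\gamma(X_\alpha)$. Apply to $\rho'$ the inverse of the velocity translation used for $\rho_\alpha$, obtaining $f'\to f_\alpha$. By the homotopy formula in the Poincaré lemma, the difference between the fluxes of $\rho'$ and $\rho_\alpha$ is $\operatorname{div}a$, for 2-forms $a\to0$ on $S_\alpha$.

Let $\chi(y)$ and $\kappa_0(v)$ be compactly supported cutoffs with values in $[0,1]$, equal to $1$ near the closed $\delta$-neighborhood of $\gamma(X)$ and near $v=0$, respectively. Put $\kappa(v)=\kappa_0(v/R)$ with $R\geq1$. Write $\pi=\pi_\alpha$, and let $P_y$ be the orthogonal projection onto the tangent plane of $S_\alpha$ at $\pi y$. Define

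$$\tilde f(y,v)=f(y,v)\left[1+\chi(y)\,\frac{\kappa\,(f'-f_\alpha)}{f_\alpha}(\pi y,P_yv)\right],\qquad \tilde A=A+\chi\,\pi^*a . \tag{5}$$

This is again a pair of the allowed kind, because $f'>0$ and the cutoffs have compact support. Moreover,

$$\tilde f-f=\chi(y)\,\Phi(v-P_yv)\,\frac{h(y,v)}{h(\pi y,P_yv)}\,\big[\kappa(f'-f_\alpha)\big](\pi y,P_yv).$$

The Gaussian factor decays rapidly in the normal part of $v$, and the last factor does so in the tangential part. Hence $\tilde f-f$ and all its $y$-derivatives tend to zero in Schwartz space as $\rho'\to\rho_\alpha$, uniformly in $R$. Fix $\rho'$ so close to $\rho_\alpha$ that the bound on $C$ is preserved and, by R1, so is the regularity achieved for earlier indices.

Now let $R\to\infty$. The new system on $S_\alpha$ converges to the one built from $f_\alpha+\chi(f'-f_\alpha)$ and $A+\chi a$. That limit equals $\rho'$ near the $\tau$-balls about $\gamma(X_\alpha)$, so it is regular on $\gamma(X_\alpha)$ by R3. By R1, the same holds for large finite $R$. This completes the step.

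Finally, pull the choices for each $\rho_\alpha$ back to $X_\alpha$. By R3, they glue into a covering space of $X$. Because $X$ is simply connected, the covering has a continuous section. Its weights define a continuous map $E\to\mathbb R^m$ that is one-to-one on each fiber. Lemma 1 gives $m\ge N+k$, which contradicts (2). ∎

### D. Proof of Theorem 2

Let $M$ be any matrix with $MCM^T=I$, and let $T$ denote the third- and fourth-order moment tensors of $u=M(v-\langle v\rangle_x)$. Changing $M$ acts on $T$ by $G=O(N)$. In the version for odd $N$, let $T$ be the fourth-order tensor alone and let $G=SO(N)$. In either case, let $\mathcal T$ be the corresponding vector space of symmetric tensors. Let $\Sigma\subset\mathcal T$ be the semialgebraic set of tensors fixed by some $g\ne I$ in $G$.

**Lemma 3.** *$\Sigma$ has codimension at least $N+1$.*

*Proof.* Every nontrivial compact Lie group contains an element of prime order, and $G$ has only countably many conjugacy classes of such elements. It therefore suffices to bound the codimension of $G\cdot\operatorname{Fix}(g)$ for $g$ of prime order.

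Let $e_i$ be a complex eigenbasis of $g$, with eigenvalues $\zeta_i$. The conjugacy class of $g$ has dimension $\nu=\#\{i<j:\zeta_i\zeta_j\neq1\}$. The codimension of $\operatorname{Fix}(g)$ is the number $\mu$ of basis monomials of $\mathcal T$ that $g$ does not fix. The required codimension is at least $\mu-\nu$. There are three cases.

1. *The order of $g$ is odd.* Arrange that $\zeta_2=\zeta_1^{-1}\neq1$. Then $g$ moves $\nu$ monomials $e_1e_2e_ie_j$ with $i<j$. It also moves $e_1^4$, $e_2^4$, $e_1^3e_2$, and $e_1e_2^3$. For each $j\ge3$, it moves $e_1^3e_j$ or $e_1^2e_j^2$, since fixing both would force $\zeta_1^4=1$. These monomials are distinct, so $\mu-\nu\ge N+2$.

2. *The eigenvalues $-1$ and $1$ have multiplicities $r,s\ge1$, with $r+s=N$.* Then $\nu=rs$, and $g$ moves $r\binom{s+2}{3}+s\binom{r+2}{3}$ quartic monomials. For $N\ge3$ this is at least $3rs$, so $\mu-\nu\ge2(N-1)\ge N+1$. For $N=2$, two quartics and two cubics are moved, so $\mu-\nu=3$.

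3. *$g=-I$.* This does not occur in the version for odd $N$. Here $\nu=0$, and all $\binom{N+2}{3}\ge N+1$ cubics are moved. ∎

Call a polynomial map $\beta:\mathcal T\to\mathbb R^N$ a *covariant* if $\beta(gT)=g\beta(T)$ for all $g\in G$. At each $T\notin\Sigma$, the values of the covariants span $\mathbb R^N$. To see this, fix a vector $e$, approximate the continuous map $gT\mapsto ge$ on the orbit by a polynomial, and average over $G$. The result is a covariant whose value at $T$ is arbitrarily close to $e$.

Apply Hilbert's basis theorem to the ideal generated by the determinants of $N$ covariants. It shows that finitely many covariants, arranged as the columns of an $N\times p$ matrix $\beta(T)$, have rank $N$ at every $T\notin\Sigma$.

Next, reduce their number by a generic projection, as in Whitney's embedding argument. Put $b(T)=\beta(T)\Lambda$, where $\Lambda$ is a constant $p\times m$ matrix. For $T\notin\Sigma$, the linear map $\Lambda\mapsto\beta(T)\Lambda$ is onto. The $N\times m$ matrices of rank below $N$ have codimension $m-N+1$. Hence the rank-deficient pairs $(T,\Lambda)$ with $T\notin\Sigma$ form a semialgebraic set of that codimension. For almost every $\Lambda$, its slice has at least that codimension. By Lemma 3 and $m\le2N$, the algebraic set

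$$Y=\{T:\operatorname{rank}b(T)<N\}$$

then has codimension at least $m-N+1$.

For $m>N$, declare $x$ regular when $T(x)\notin Y$, and define

$$w=b(T)^TMv. \tag{6}$$

This is unchanged by $M\mapsto gM$ for $g\in G$. A change of coordinates can be absorbed into $M$ without changing $T$ or $Mv$. Thus (6) satisfies R1-R3. There is one choice when $G=O(N)$. When $G=SO(N)$, there are two, given by the sign of $\det M$, and they differ by the overall sign of $w$.

For $m=N$, use (1), and let $Y$ be the set where $\langle|u|^2uu^T\rangle_x$ has a repeated eigenvalue. Symmetric matrices with a repeated eigenvalue have codimension two [11], and contraction maps symmetric fourth-order tensors onto symmetric matrices. So $Y$ has codimension at least $k$ in every case.

It remains to perturb a given system. Choose functions $\psi_j\in C_c^\infty(\mathbb R^N)$ whose moments of order at most two vanish and which are dual to the monomials of degrees three and four. Put

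$$\rho_\theta(x,v)=\rho(x,v)+\chi(x)\sum_j\theta_j\psi_j(v), \tag{7}$$

where $\chi$ has compact support and equals $1$ near $B$. For small $\theta$, this is a system with the same state density, flux, and covariance as $\rho$. Near $B$, its central correlations of orders three and four are an invertible affine function of $\theta$. With $M=C^{-1/2}$, the map $(x,\theta)\mapsto T_\theta(x)$ is therefore a submersion.

The set $Y$ is a finite union of submanifolds of codimension at least $k$. By parametric transversality, $T_\theta$ is transverse to all of them for almost every small $\theta$. This proves the density statement. If $m=2N$, then $k=N+1$, and transversality means that $Z(\rho_\theta)$ is empty. That condition is open because $B$ is compact. ∎

### E. Proof of Theorem 3

Write $x=(z,\eta)\in\mathbb C\times\mathbb R^{N-2}$. It suffices to find a system that is regular on a circle in the plane $\eta=0$, and a choice that does not return to itself when continued around the circle. By compactness and R1-R2, this behavior persists for all nearby systems and all nearby values of $\eta$. Each of the corresponding disks contains a defect, because a covering of a disk is trivial. A bounded set of defects thus projects onto a neighborhood of $0$ in $\mathbb R^{N-2}$ and has positive $\mathcal H^{N-2}$ measure. A dilation moves it into $B$.

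All PDFs below have zero flux, so they can be spliced with partitions of unity. In particular, a PDF given near a compact set can be extended to a system by splicing it with a Gaussian.

*(a)* If no pair is regular, there is nothing to prove. Otherwise, take the velocity distribution at a regular pair, center it, and symmetrize it under $v\mapsto-v$. This preserves its even central correlations. The system having this distribution at every $x$ is everywhere regular, with the same finite set of weight maps at each point.

This system is invariant under $x\mapsto-x$. Regard $\eta$ as a vector in $\mathbb C^{(N-2)/2}$. For $z\neq0$, the PDF descends through the double covering

$$(z,\eta)\mapsto\big(z^2,\ z\eta/|z|\big).$$

Take a semicircle centered at the origin in the plane $\eta=0$, so large that the covering is one-to-one near each of its $\tau$-balls. Its image is a regular circle. Along the semicircle, a continuous choice has a constant weight map $w$, since only finitely many maps are available. If the choice closed up on the image circle, R3 would give $w(-v)=w(v)$. This is impossible because $w$ is one-to-one.

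*(b)* Let $g(z,\eta)=(iz,\eta)$, $p=(100\tau,0)$, and $q=gp$. Let $\Gamma$ be the quarter circle from $p$ to $q$ centered at the origin, and let $Q=[-200\tau,200\tau]^N$. Choose a product system $\rho^0$ that is separated on $Q$ and has $C<I$ there. This bound is retained below, so the $\tau$-balls in question lie in Euclidean balls of radius $\tau$. All distances that follow are Euclidean.

Splice the first two factors to obtain a product system $\rho^1$ that equals $\rho^0$ within $10\tau$ of $p$ and equals $g_*\rho^0$ within $10\tau$ of $q$. This is possible because $g_*\rho^0$ is a product with the same remaining factors, and $p,q$ are far apart in each of the first two coordinates. By R3, $\rho^1$ is regular within $8\tau$ of $p$ and $q$.

Choose a product system $\rho^2$ that is close to $\rho^1$ and separated on $Q$. Let $\chi$ be a cutoff equal to $1$ within $4\tau$ of $\{p,q\}$ and to $0$ beyond $5\tau$. Consider

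$$\rho_t=(1-t\chi)\rho^2+t\chi\rho^1,\qquad0\le t\le1 .$$

These systems tend to $\rho^1$, uniformly in $t$, as $\rho^2\to\rho^1$. They are therefore regular on $\Gamma$: by R1 within $7\tau$ of its ends, and by R3 elsewhere. Continue the separating choice for $\rho^2$ along this homotopy. The result is a continuous choice along $\Gamma$ for $\rho^3=\rho_{t=1}$. Let $w^p$ and $w^q$ be its weight maps at the ends.

The rotation $g$ carries $\rho^3$ within $4\tau$ of $p$ to $\rho^3$ within $4\tau$ of $q$. So $\rho^3$, restricted to the quarter tube of radius $3\tau$ about $\Gamma$, extends to a $g$-invariant PDF on the tube about the whole circle. This descends through $(z,\eta)\mapsto(z^4,\eta)$, and the image of $\Gamma$ is a regular circle.

Suppose the choice closes up on that circle. Then $w^q(gv)=w^p(v)$. For the first two coordinate vectors $e_1,e_2$, this gives

$$w^q(e_2)-w^q(-e_2)=w^p(e_1)-w^p(-e_1). \tag{8}$$

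The map $w^p$ is one of the finitely many weight maps of $\rho^1$ at $p$. Hence some component $i$ of (8) has absolute value at least a positive constant that does not depend on $\rho^2$. By R2, the four vectors in (8) change arbitrarily little during the homotopy when $\rho^2$ is close enough to $\rho^1$. In the system $\rho^2$, weight $i$ then depends on $v_1$ at $p$ and on $v_2$ at $q$. This contradicts separation, so the choice does not close up. ∎

## III. Analytic Examples

*A stable defect.* Let $N=2$. Use perturbations of the form (7), with coefficients linear in $x$, to modify a standard Gaussian velocity distribution so that, on $B$,

$$C=I,\qquad \langle|u|^2uu^T\rangle_x=4I+\epsilon\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},$$

where $u=v$ and $\epsilon>0$ is small. At polar angle $\phi$, the eigenvectors are $(\cos\frac\phi2,\sin\frac\phi2)$ and its perpendicular. Both weights in (1) change sign when they are continued once around the origin. So $M$ has no continuous solution on the unit circle, although $D$ is nondegenerate there. This remains true for all nearby systems. Theorem 1 shows that no representation with two or three weights avoids stable defects in the plane.

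*An explicit formula.* If higher correlations are allowed, the columns of $b$ in (6) can simply be

$$b_j=\langle|u|^{2j}u\rangle_x,\qquad j=1,\dots,2N. \tag{9}$$

These vectors are independent linear functions of the moment tensors of orders $3,5,\dots,4N+1$. They therefore fail to span on a set of codimension $N+1$, and the argument following (7) applies with moments up to order $4N+1$. In the preceding example, the third and fifth moments can be adjusted so that $b_1$ and $b_2$ are small nonzero multiples of $e_1$ and $e_2$. Then (9) has no defects in $B$, while the defect of (1) is unchanged.

*A separating representation.* Condition (b) can be met. Choose $M$, subject to $MCM^T=I$, to maximize the sum of the squared third and fourth cumulants of the components of $u$, as in [12]. Call $x$ regular when the maximum is nondegenerate and unique up to permutations and signs.

For a product system, let $\lambda_a$ be the sum of these two squared cumulants for standardized source $a$. By Jensen's inequality, the contrast after an orthogonal mixing $O$ is at most $\sum_a\lambda_a\sum_iO_{ia}^4$, with equality at signed permutations. If every $\lambda_a$ is positive, these are the only maxima, and they are nondegenerate. A generic source has $\lambda_a>0$ throughout a given compact interval, because a generic plane curve misses the origin. So this representation is separating.

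## IV. Conclusion

This paper has determined the number of weights needed by sensor-independent representations satisfying R1-R3. For $N\ge2$, exactly $2N$ weights are needed to avoid defects in a bounded region of a generic system. With $N\le m<2N$ weights, the smallest defect dimension that can be guaranteed for a dense set of systems is $\min(N-2,\,2N-1-m)$.

Several comments follow.

1. At regular points, $b$ in (6) can be replaced by $(bb^T)^{-1/2}b$. The columns $V_{(i)}$ of $M^{-1}b$ then satisfy $\dot x=\sum_iw_iV_{(i)}$, and $|w|=|M\dot x|$. The expansion of the velocity in [1] is thus retained, with $2N$ local vectors.

2. Construction (1) uses only second- and fourth-order correlations at the current state. These data support a generically defect-free representation if and only if $N$ is odd (for $N\geq2$).

3. The results do not affect the BSS procedure of [1] on a cube where $D$ is nondegenerate. They show that nondegeneracy cannot be assumed for a generic system. By Theorem 3, no representation is both separating and generically free of defects. The systems on which it fails need not be separable.

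4. The theorems concern exact smooth PDFs, and they do not address estimation from finite recordings. The lower bounds do not cover constructions of unlimited range, or those that remember the trajectory's past, such as parallel transport of a reference frame.
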